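\documentclass[a4paper,11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diff}{\,\mathrm{d}}

\title{Efficiency of Nash Flows over Time\\ with Constant Tolls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Nash flows over time in networks where each arc has a capacity, a transit time and a toll that does not change over time. All particles head for one sink and minimize travel time plus tolls. We ask how efficient such tolls can make the equilibria.

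First, let a given amount of flow enter at a single source at a constant rate. In every network there are non-negative tolls under which every equilibrium has a makespan of at most $\e/(\e-1)$ times that of a quickest flow, and no smaller factor is possible. The upper bound persists under spillback if the bottleneck of each arc is at its exit. Without spillback, merely closing arcs achieves the factor $2.43$.

Second, let flow keep entering at any number of sources. For every network and every $\delta>0$ we give one toll vector that works for all bounded non-decreasing inflow rates, however far they exceed the capacity of the network: at every time, every equilibrium has delivered at least $1-\delta$ times the optimal amount. These tolls are non-negative in acyclic networks. In networks with cycles they include subsidies, which cannot be avoided in general.
\end{abstract}

\section{Introduction}

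Nash flows over time describe traffic as a continuum of selfish particles \cite{KS11,CCL15}. Each arc of the network is a bottleneck in the sense of Vickrey \cite{Vic69}. It takes a fixed time to traverse, it releases flow at a bounded rate, and any excess waits in a queue. Every particle takes a route that is best given the queues it will meet.

The efficiency of these equilibria is usually measured in one of two ways. The first is the amount of flow delivered by a given time. Here, an equilibrium can fall short of an earliest arrival flow by an unbounded factor \cite{KS11}. The second is the makespan, that is, the time needed to deliver a given amount. For this measure, the known constant bounds for general networks require a designer who can throttle the flow. The factor $\e/(\e-1)$ is achievable if the arc capacities may be reduced \cite{BFA15} or if the network inflow rate may be reduced \cite{CCO22b}. Without such interventions, this bound is known for special topologies \cite{CCO22b,CDW26}, but the monotonicity conjecture that would extend it to all networks is false \cite{Cor26}. If queues can spill back as in \cite{SV19}, the makespan ratio is unbounded \cite{IS20}.

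In static routing, the classical remedy for inefficiency is a toll. For flows over time, optimal flows can be implemented by tolls that vary over time and are tailored to the target flow. This was shown in \cite{FO22} for a model with departure time choice, and in \cite{GHS25a,GHS25b} for given inflow rates at a single source with a single sink. In the latter works, implementing a flow means making it one of the equilibria.

Tolls that are constant over time are simpler to use but harder to analyze, because a particle can pay to overtake others. Rosner, Schr\"oder and Vargas Koch \cite{RSV26} showed that equilibrium costs are then no longer unique, and they asked what can be said about efficiency. Graf, Ritter and Vargas Koch \cite{GRV26} found a monotone potential for this model. They used it to prove that, for a constant inflow rate strictly below the minimum cut capacity, the queues stay bounded and approach the set of steady states. Their results concern the long run and do not compare equilibria with optimal flows at finite times. In a related model with costs and a deadline, efficiency bounds are known for parallel paths \cite{OSS24}.

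\paragraph{Our contributions.}
We determine how much constant tolls can help under both measures. All results concern networks with one sink and particles with a common value of time. They hold for \emph{every} equilibrium, and the benchmark is a centrally controlled flow that may wait anywhere.
\begin{itemize}
\item Let a given amount of flow enter at a single source at a constant rate. In every network there are non-negative tolls, depending on this demand, for which the makespan is at most $\e/(\e-1)$ times the optimum (Theorem~\ref{thm:makespan}). This remains true with spillback if each arc has its bottleneck at the exit. No smaller factor is possible, even with subsidies (Theorem~\ref{thm:lower}).
\item For the same demands and without spillback, closing a suitable set of arcs and charging nothing on the others gives the factor $2.43$ (Theorem~\ref{thm:closing}). Thus, up to this factor, the makespan price of anarchy of \emph{untolled} Nash flows over time is due to Braess's paradox alone.
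\item For every network and every $\delta>0$ there is one toll vector under which all equilibria are earliest arrival flows up to a factor of $1-\delta$ (Theorem~\ref{thm:eaf}). The same vector works at all times and for all bounded non-decreasing inflow rates at any number of sources. This includes arbitrarily overloaded networks, in which queues grow without bound. The tolls can be chosen non-negative if the network is acyclic. In general, subsidies are necessary and $\delta=0$ is impossible (Proposition~\ref{prop:limits}).
\end{itemize}
To our knowledge, the first two results are the first constant makespan guarantees for general networks that leave the inflow rate and the capacities of all open arcs unchanged.

\paragraph{Main challenges and techniques.}
A tolled equilibrium cannot be followed particle by particle, since later particles influence earlier ones. We therefore do not describe the equilibria. We extract a certificate of efficiency from any one of them.

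For the makespan, we start from a static Ford--Fulkerson flow \cite{FF58}, as in \cite{BFA15}. On its support we set tolls that offset the transit times exactly, so that particles only minimize their waiting time. Consider the positions in space and time from which the sink can be reached without waiting. Flow never leaves this set, and every arc leading into it works at capacity. The set thus acts as a minimum cut. No particle inside it joins a queue, which is why spillback does no harm.

If arcs may only be closed, the transit times cannot be offset. Here we use the logarithmic estimate for queue growth that underlies the potentials of \cite{CCO22a,GRV26}. Applied directly, it gives a bound that deteriorates as the inflow rate grows. We remove this dependence by weighting each queue with a thin flow label. The weighted estimate holds on all arcs along which these labels do not decrease, and the other arcs can be closed without losing throughput.

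For earliest arrival flows, we offset almost all of the transit time. This is equivalent to a high charge per unit of waiting time, a type of toll that was evaluated in simulations in \cite{Sha17}. In an overloaded network the queues are still long. We must show that they do not waste capacity that is useful for \emph{any} deadline. The potential of \cite{GRV26} is too coarse for this: its correction term, which accounts for overtaking, can be as large as the quantity we want to estimate. We keep the logarithmic integrand of that term, which is also related to Bramson's entropy for FIFO networks \cite{Bra96}, but evaluate it along a different cut. This cut is a level set of a \emph{perceived arrival time}. Along it, the first-order terms cancel exactly. What remains bounds the gap between the equilibrium and a Ford--Fulkerson cut over time.

\paragraph{Paper organization.}
Section~\ref{sec:model} contains the model and two basic tools. Section~\ref{sec:makespan} treats the makespan under tolls, Section~\ref{sec:closing} the closing of arcs, and Section~\ref{sec:eaf} earliest arrival flows. Technical lemmata are proved in Appendix~\ref{app:technical} and the lower bounds in Appendix~\ref{app:lower}.

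\section{Model}\label{sec:model}

A network is a finite directed graph $G=(V,E)$ with a sink $t$ that has no outgoing arcs and is reachable from every node. Each arc $e$ has a transit time $\tau_e>0$, a capacity $\nu_e>0$ and a toll $p_e\in(-\tau_e,\infty]$. A negative toll is a \emph{subsidy}. The toll $\infty$ \emph{closes} the arc. Closed arcs are deleted, together with the nodes that can then no longer reach $t$. We only admit tolls that delete no source.

Flow enters at each node $v\ne t$ at a bounded measurable rate $u_v\ge0$ that vanishes at negative times. We write $U_v(\xi)\coloneqq\int_0^\xi u_v$ and consider two kinds of demand.
\begin{itemize}
\item In a \emph{finite demand}, an amount $M>0$ enters at a single source $s$ at a constant rate $u_0$ during $[0,\Theta]$, where $\Theta\coloneqq M/u_0$. No queue can then hold more than $M$, so a large finite toll has the same effect as closing an arc.
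\item In a \emph{lasting demand}, all $u_v$ are non-decreasing. This includes the unending constant inflow of \cite{RSV26,GRV26}.
\end{itemize}

A \emph{feasible flow} consists of non-negative measurable in- and outflow rates $f_e^+,f_e^-$ that vanish at negative times and satisfy, for almost all $\xi$,
\begin{align}
\sum_{e\in\delta^+(v)}f_e^+(\xi)&=u_v(\xi)+\sum_{e\in\delta^-(v)}f_e^-(\xi)\qquad\text{for all }v\ne t,\label{eq:cons}\\
f_e^-(\xi+\tau_e)&=\begin{cases}\nu_e&\text{if }q_e(\xi)>0,\\ \min\{f_e^+(\xi),\nu_e\}&\text{otherwise.}\end{cases}\label{eq:vickrey}
\end{align}
Here $F_e^\pm(\xi)\coloneqq\int_0^\xi f_e^\pm$, and $q_e(\xi)\coloneqq(F_e^+(\xi)-F_e^-(\xi+\tau_e))/\nu_e$ is the waiting time of a particle entering $e$ at time $\xi$. Its exit time is $T_e(\xi)\coloneqq\xi+\tau_e+q_e(\xi)$. It is well known (see \cite{CCL15} or \cite[Lemma~3.1]{Ser20}) that $q_e\ge0$, that $T_e$ is Lipschitz-continuous and non-decreasing, that
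\begin{equation}\label{eq:fifo}
F_e^-(T_e(\xi))=F_e^+(\xi)\quad\text{for all }\xi,
\end{equation}
and that almost everywhere
\begin{equation}\label{eq:slope}
T_e'=f_e^+/\nu_e\ \text{ if }q_e>0,\qquad T_e'=1\ge f_e^+/\nu_e\ \text{ if }q_e=0.
\end{equation}

For a walk $W$, let $T_W$ be the composition of the exit time functions along $W$. As in \cite{GRV26}, we use the labels
\[\tilde c_v(\xi)\coloneqq\min\Bigl\{T_W(\xi)+\sum\nolimits_{e\in W}p_e\ \Bigm|\ W\text{ is a $v$-$t$-walk}\Bigr\}.\]
Since $\tau_e+p_e>0$, only finitely many walks matter on any bounded time interval. For non-negative tolls, simple paths suffice. The labels are locally Lipschitz-continuous and non-decreasing, and $\tilde c_v(\xi)\le p_e+\tilde c_w(T_e(\xi))$ holds for every arc $e=vw$. We call $e$ \emph{active} at time $\xi$ if equality holds. Every node $v\neq t$ has an active outgoing arc at all times.

\begin{definition}[\cite{RSV26,GRV26}]\label{def:eq}
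A feasible flow is a \emph{tolled dynamic equilibrium} if every arc $e$ is active at almost all times $\xi$ with $f_e^+(\xi)>0$.
\end{definition}

For bounded time horizons, equilibria are known to exist (see \cite[Section~2]{RSV26}). Appendix~\ref{app:existence} gives a short proof for our setting, so that no statement below is vacuous for feasible flows.

\begin{lemma}\label{lem:existence}
Every network has a tolled dynamic equilibrium for all admissible tolls and inflow rates.
\end{lemma}

We write $A(H)\coloneqq\sum_{e\in\delta^-(t)}F_e^-(H)$ for the amount of flow delivered by time $H$. Our first tool is flow conservation, tested against arbitrary weights.

\begin{lemma}\label{lem:balance}
Let $f$ be a feasible flow, and let $\phi_v\colon\IR_{\ge0}\to\IR$ for $v\in V$ be bounded Borel functions with bounded support. Then
\[\int\phi_t\diff A=\sum_{v\ne t}\int u_v\phi_v+\sum_{e=vw\in E}\int f_e^+\cdot(\phi_w\circ T_e-\phi_v).\]
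\end{lemma}

\begin{proof}
As $T_e$ is continuous and non-decreasing, \eqref{eq:fifo} says that it maps the measure $f_e^+\diff\xi$ to the measure $f_e^-\diff\xi$. Hence $\int f_e^+\cdot(\phi_w\circ T_e)=\int f_e^-\phi_w$. Now multiply \eqref{eq:cons} by $\phi_v$, integrate, and sum over $v\ne t$.
\end{proof}

\begin{corollary}\label{cor:arrive}
For a finite demand and non-negative tolls, every tolled dynamic equilibrium satisfies $A(\tilde c_s(\theta))\ge u_0\theta$ for all $\theta\in[0,\Theta]$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:balance} to the indicator functions $\phi_v$ of the sets $\{\xi\mid\tilde c_v(\xi)\le\tilde c_s(\theta)\}$. We have $\phi_w\circ T_e\ge\phi_v$ whenever $e$ is active, and $\phi_s=1$ on $[0,\theta]$.
\end{proof}

The benchmark is a \emph{controlled flow}. It may use all arcs, closed or not, and may wait at nodes. Formally, it consists of measurable arc rates with values in $[0,\nu_e]$ that vanish at negative times and whose integrals $G_e(\xi)$ up to time $\xi$ satisfy
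\begin{equation}\label{eq:controlled}
\sum_{e\in\delta^+(v)}G_e(\xi)\le U_v(\xi)+\sum_{e\in\delta^-(v)}G_e(\xi-\tau_e)\qquad\text{for all $v\ne t$ and all }\xi.
\end{equation}
By time $H$ it delivers $\sum_{e\in\delta^-(t)}G_e(H-\tau_e)$. Let $A^*(H)$ be the supremum of this amount over all controlled flows. An \emph{earliest arrival flow} attains $A^*(H)$ for all $H$. A feasible flow yields a controlled flow via $G_e(\xi)\coloneqq F_e^-(\xi+\tau_e)$, so $A\le A^*$. For a finite demand, the \emph{makespan} of a flow is the least $H$ with $A(H)=M$, and $T^*$ is the least $H$ with $A^*(H)=M$.

Our second tool is the cut bound of Ford and Fulkerson \cite{FF58}.

\begin{lemma}\label{lem:cut}
Let $\rho\in\IR^V$ with $\rho_t=H$. By time $H$, a controlled flow delivers at most
\[\sum_{v\ne t}U_v(\rho_v)+\sum_{e=vw\in E}\bigl(G_e(\rho_w-\tau_e)-G_e(\rho_v)\bigr).\]
In particular, $A^*(H)\le\sum_{v\ne t}U_v(\rho_v)+\sum_{e=vw}\nu_e[\rho_w-\tau_e-\rho_v]^+$, where $[z]^+\coloneqq\max\{z,0\}$.
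\end{lemma}

\begin{proof}
Evaluate \eqref{eq:controlled} at $\xi=\rho_v$ and sum over $v\ne t$.
\end{proof}

We use two standard facts without further mention. Two locally Lipschitz-continuous functions have the same derivative almost everywhere on the set where they agree. The chain rule holds almost everywhere for two such functions if the inner one is monotone, with the product read as $0$ where the inner derivative vanishes.

\section{The Makespan under Tolls}\label{sec:makespan}

In this section and the next, the demand is finite. For $\Lambda\ge0$ let $y^\Lambda$ be an optimal solution of
\[m(\Lambda)\coloneqq\max\Bigl\{\Lambda|y|-\sum_{e\in E}\tau_ey_e\ \Bigm|\ y\text{ is a static $s$-$t$-flow},\ 0\le y\le\nu,\ |y|\le u_0\Bigr\},\]
where $|y|$ is the value of $y$. Attach to $s$ an entrance arc of capacity $u_0$ and transit time $0$. The theorem of Ford and Fulkerson \cite{FF58} then says that $m(H)$ is the largest amount that can be delivered by time $H$ if the inflow never stops. Hence $A^*(H)=\min\{M,m(H)\}$ and $m(T^*)=M$. The function $m$ is convex with $m(0)=0$, and $|y^\Lambda|$ is a subgradient at $\Lambda$. Therefore,
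\begin{equation}\label{eq:area}
\int_0^{T^*}|y^\Lambda|\diff\Lambda=M.
\end{equation}

If $|y^\Lambda|>0$, let $G^\Lambda$ be the subgraph formed by the arcs with $y^\Lambda_e>0$. Removing flow from a cycle, or from an $s$-$t$-path with transit time above $\Lambda$, would improve the objective. So $G^\Lambda$ is acyclic, and all its $s$-$t$-paths have transit time at most $\Lambda$. Let $\pi_v$ be the \emph{largest} transit time of a $v$-$t$-path in $G^\Lambda$. We define
\[p^\Lambda_e\coloneqq\pi_v-\pi_w-\tau_e\ \ge0\quad\text{for the arcs $e=vw$ of }G^\Lambda\]
and close all other arcs.

Our analysis uses very little of the Vickrey model, so we state it for a wider class of flows.

\begin{definition}\label{def:spillback}
A \emph{flow with spillback} consists of rates $f_e^+\ge0$ and $0\le f_e^-\le\nu_e$ and continuous waiting times $q_e\ge0$, all vanishing at negative times. We require that $T_e(\xi)\coloneqq\xi+\tau_e+q_e(\xi)$ is non-decreasing, that \eqref{eq:cons} and \eqref{eq:fifo} hold, and that for every arc $e=vw$ and almost all $\xi$:
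\begin{itemize}
\item[(S)] If $q_e(\xi)>0$ and $f_e^-(\xi+\tau_e)<\nu_e$, then some arc $e'\in\delta^+(w)$ has $q_{e'}(\xi+\tau_e)>0$ and $f^+_{e'}(\xi+\tau_e)>0$.
\end{itemize}
\end{definition}

In words, a queue is held back only while flow at the head of its arc is joining another queue. The rule by which merging arcs share space is arbitrary. Every feasible flow is a flow with spillback. So is every flow in the model of \cite{SV19}, provided that the inflow capacity of each arc exceeds its outflow capacity (Appendix~\ref{app:spillback}). Labels and equilibria are defined as before, and Lemma~\ref{lem:balance} and Corollary~\ref{cor:arrive} hold with the same proofs.

The tolls $p^\Lambda$ make the network at least as good as a single arc with capacity $|y^\Lambda|$ and transit time $\Lambda$.

\begin{lemma}\label{lem:single}
Let $|y^\Lambda|>0$. Every equilibrium for the tolls $p^\Lambda$, with or without spillback, satisfies $A(H)\ge\min\{M,\,|y^\Lambda|(H-\Lambda)\}$ for all $H\ge\Lambda$.
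\end{lemma}

\begin{proof}
For a particle that starts on a $v$-$t$-path of $G^\Lambda$ at time $\xi$, arrival time plus tolls equals $\xi+\pi_v$ plus the total waiting time. Thus $\tilde c_v(\xi)\ge\xi+\pi_v$. Let
\[Z_v\coloneqq\{\xi\in\IR\mid\tilde c_v(\xi)=\xi+\pi_v\le H\},\]
so that $Z_t=(-\infty,H]$. For an arc $e=vw$ we have
\[p_e^\Lambda+\tilde c_w(T_e(\xi))=\xi+\pi_v+q_e(\xi)+\bigl(\tilde c_w(T_e(\xi))-T_e(\xi)-\pi_w\bigr),\]
where the last two terms are non-negative. Together with $\tau_e+\pi_w\le\pi_v$, this gives:
\begin{itemize}
\item[(a)] If $\xi\in Z_v$ and $e$ is active at time $\xi$, then $q_e(\xi)=0$ and $T_e(\xi)\in Z_w$.
\item[(b)] If $\xi+\pi_v\le H$, $q_e(\xi)=0$ and $\xi+\tau_e\in Z_w$, then $\xi\in Z_v$.
\end{itemize}

Let $B_e\coloneqq\{\xi\mid q_e(\xi)>0,\ \xi+\tau_e\in Z_w\}$, and let $|B_e|$ denote its Lebesgue measure. By (a), at almost no time in $Z_w$ does flow join a queue on an arc leaving $w$. So (S) implies $f_e^-(\xi+\tau_e)=\nu_e$ for almost all $\xi\in B_e$. With \eqref{eq:fifo} we obtain
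\[\nu_e|B_e|=\int f_e^+(\xi)\,\one_{B_e}(\xi+q_e(\xi))\diff\xi\le\int f_e^+\cdot(\one_{Z_w}\circ T_e-\one_{Z_v}).\]
To see the inequality, let $e$ be active at time $\xi$. The bracket on the right is non-negative by (a). If $\xi+q_e(\xi)\in B_e$, then $T_e(\xi)\in Z_w$. Moreover $q_e(\xi)>0$, since $q_e(\xi)=0$ would give $\xi\in B_e$, contrary to the definition of $B_e$. Hence $\xi\notin Z_v$ by (a), and the bracket equals $1$. Lemma~\ref{lem:balance} now yields
\begin{equation}\label{eq:count}
A(H)\ge u_0\,|Z_s\cap[0,\Theta]|+\sum_e\nu_e|B_e|.
\end{equation}

Let $J\coloneqq[0,H-\Lambda]\setminus Z_s$, and let $P$ be an $s$-$t$-path in $G^\Lambda$. For $\theta\in J$ and a node $v$ of $P$, let $\xi_v$ be $\theta$ plus the transit time of $P$ up to $v$. Then $\xi_v+\pi_v\le\theta+\Lambda\le H$. In particular $\xi_t\in Z_t$, whereas $\xi_s\notin Z_s$. So some arc $e=vw$ of $P$ has $\xi_v\notin Z_v$ and $\xi_w\in Z_w$, and (b) shows that $\xi_v\in B_e$. Thus $J$ is covered by one translate of $B_e$ for each $e\in P$, and $|J|\le\sum_{e\in P}|B_e|$. Summing over a path decomposition of $y^\Lambda$ gives
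\begin{equation}\label{eq:cover}
|y^\Lambda|\,|J|\le\sum_e y_e^\Lambda|B_e|\le\sum_e\nu_e|B_e|.
\end{equation}

If $Z_s$ contains a time $\theta\ge\Theta$, then $\tilde c_s(\Theta)\le H$, and $A(H)=M$ by Corollary~\ref{cor:arrive}. Otherwise $[0,H-\Lambda]$ is covered by $J$ and $Z_s\cap[0,\Theta]$. Since $u_0\ge|y^\Lambda|$, the claim then follows from \eqref{eq:count} and \eqref{eq:cover}.
\end{proof}

\begin{theorem}\label{thm:makespan}
For every network and every finite demand there are non-negative constant tolls under which every tolled dynamic equilibrium has a makespan of at most $\frac{\e}{\e-1}T^*$. This also holds for all equilibria with spillback in the sense of Definition~\ref{def:spillback}.
\end{theorem}

\begin{proof}
Let $C\coloneqq\frac{\e}{\e-1}T^*$. Then $\int_0^{T^*}\frac{M}{C-\Lambda}\diff\Lambda=M$. By \eqref{eq:area}, some $\Lambda\in(0,T^*)$ satisfies $|y^\Lambda|\ge M/(C-\Lambda)$. For the tolls $p^\Lambda$, Lemma~\ref{lem:single} gives $A(C)=M$.
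\end{proof}

Rounding $\Lambda$ up to a multiple of $T^*/N$ does not decrease $|y^\Lambda|$. So, given $T^*$, tolls with the guarantee $\frac{\e}{\e-1}+\frac1N$ can be found by $N$ minimum cost flow computations. The constant cannot be improved, as we show in Appendix~\ref{app:makespanlower}.

\begin{theorem}\label{thm:lower}
For every $\alpha<\frac{\e}{\e-1}$ there is an acyclic network with a finite demand such that, for every vector of constant tolls and subsidies, every tolled dynamic equilibrium has a makespan larger than $\alpha T^*$.
\end{theorem}

\section{Closing Arcs}\label{sec:closing}

We return to feasible flows and allow only the tolls $0$ and $\infty$. Nobody pays anything, so the equilibria are ordinary Nash flows over time in a subnetwork.

\begin{theorem}\label{thm:closing}
For every network and every finite demand there is a subnetwork in which every untolled dynamic equilibrium has a makespan of at most
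\[\frac{T^*}{1-(1+\sqrt2)\,\e^{-\sqrt2}}<2.43\,T^*.\]
Here, $T^*$ is the optimal makespan in the original network.
\end{theorem}

Fix $\Lambda$ with $|y^\Lambda|>0$. We use a \emph{thin flow without resetting} in $G^\Lambda$. This is a static $s$-$t$-flow $\bar x$ of value $u_0$, not subject to the capacities, together with labels $\lambda_v\ge0$ such that $\lambda_s=1$ and
\begin{equation}\label{eq:thin}
\lambda_w\le\max\{\lambda_v,\bar x_e/\nu_e\}\quad\text{for every arc $e=vw$ of $G^\Lambda$, with equality if }\bar x_e>0.
\end{equation}
Such a pair always exists and can be computed in polynomial time (\cite{Koc12}, see also \cite[Theorem~4]{RSV26}). Our subnetwork $\bar G^\Lambda$ consists of the arcs with $\bar x_e>0$. They satisfy
\begin{equation}\label{eq:weights}
1\le\lambda_v\le\lambda_w,\qquad\bar x_e\le\lambda_w\nu_e,\qquad\text{and}\qquad\bar x_e=\lambda_w\nu_e\ \text{ if }\lambda_v<\lambda_w.
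\end{equation}
Moreover,
\begin{equation}\label{eq:lambdat}
\lambda_t\le u_0/|y^\Lambda|.
\end{equation}
This is clear if $\lambda_t=1$. Otherwise $S\coloneqq\{v\mid\lambda_v<\lambda_t\}$ is an $s$-$t$-cut of $G^\Lambda$. By \eqref{eq:thin}, arcs entering $S$ have $\bar x_e=0$ and arcs leaving $S$ have $\bar x_e\ge\lambda_t\nu_e$. Hence $u_0\ge\lambda_t\sum_{e\in\delta^+(S)}\nu_e\ge\lambda_t|y^\Lambda|$.

Consider an untolled equilibrium in $\bar G^\Lambda$. For $\theta\in[0,\Theta]$, let $\ell_v(\theta)$ be the earliest time at which a particle leaving $s$ at time $\theta$ can reach $v$. For $e=vw$ put
\[x_e(\theta)\coloneqq F_e^+(\ell_v(\theta))\qquad\text{and}\qquad Q_e(\theta)\coloneqq\nu_eq_e(\ell_v(\theta)).\]
These functions are Lipschitz-continuous. The next lemma is part of the classical thin flow description \cite{KS11,CCL15}. Appendix~\ref{app:untolled} derives it from Definition~\ref{def:eq}.

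\begin{lemma}\label{lem:untolled}
We have $Q_e(0)=0$ for all $e$. For almost all $\theta\in[0,\Theta]$, the vector $x'$ is a static $s$-$t$-flow of value $u_0$, and every arc $e=vw$ satisfies the following. If $x_e'=0$, then $Q_e'\le0$. If $x_e'>0$, then $\ell_v',\ell_w'>0$, $x_e'\le\nu_e\ell_w'$ and $Q_e'\le x_e'\,(1-\ell_v'/\ell_w')$.
\end{lemma}

Our potential is the weighted queue volume $\Phi(\theta)\coloneqq\sum_{e=vw}\lambda_wQ_e(\theta)$.

\begin{lemma}\label{lem:potential}
For almost all $\theta\in[0,\Theta]$ we have $\Phi'\le u_0\bigl(\lambda_t\log(\ell_t'/\lambda_t)+\lambda_t-1\bigr)$.
\end{lemma}

\begin{proof}
Let $\alpha_v\coloneqq\ell_v'/\lambda_v$. Put $h_v\coloneqq\lambda_v(1+\log\alpha_v)$ if $\alpha_v>0$, and $h_v\coloneqq0$ otherwise. We claim that every arc $e=vw$ satisfies
\begin{equation}\label{eq:perarc}
\lambda_wQ_e'\le x_e'(h_w-h_v)+(\lambda_w-\lambda_v)(\bar x_e-x_e').
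\end{equation}
If $x_e'=0$, the left side is non-positive and the right side is non-negative. If $x_e'>0$, then Lemma~\ref{lem:untolled} and the inequality $z\ge1+\log z$ give
\[\lambda_wQ_e'\le x_e'\Bigl(\lambda_w-\lambda_v\frac{\alpha_v}{\alpha_w}\Bigr)\le x_e'(h_w-h_v)+(\lambda_w-\lambda_v)\,x_e'\log\frac1{\alpha_w}.\]
This is \eqref{eq:perarc} if $\lambda_v=\lambda_w$. If $\lambda_v<\lambda_w$, we use in addition that, by \eqref{eq:weights},
\[x_e'\log\frac1{\alpha_w}\le\frac{\lambda_wx_e'}{\ell_w'}-x_e'\le\lambda_w\nu_e-x_e'=\bar x_e-x_e'.\]

Now sum \eqref{eq:perarc} over all arcs. The last terms cancel because $\bar x$ and $x'$ are $s$-$t$-flows of the same value. The first terms add up to $u_0(h_t-h_s)$, where $h_s=1$ and $\ell_t'>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closing}]
The function $\psi(z)\coloneqq1-(1+\log z)/z$ has derivative $(\log z)/z^2$ and maps $[1,\infty)$ increasingly onto $[0,1)$. Let $\psi^{-1}$ be the inverse of this map, and let $C\coloneqq T^*/\psi(\e^{\sqrt2})$ be the claimed bound. Substituting $\Lambda=C\psi(z)$ gives
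\[\int_0^{T^*}\frac MC\,\psi^{-1}\Bigl(\frac\Lambda C\Bigr)\diff\Lambda=M\int_1^{\e^{\sqrt2}}\frac{\log z}{z}\diff z=M.\]
By \eqref{eq:area} we can therefore choose $\Lambda\in(0,T^*)$ with $C|y^\Lambda|/M\ge\psi^{-1}(\Lambda/C)$.

Take an equilibrium in $\bar G^\Lambda$ and let $L\coloneqq\ell_t(\Theta)$. By Corollary~\ref{cor:arrive}, the makespan is at most $L$. We have $\ell_w\le\ell_v+\tau_e+Q_e/\nu_e$ on every arc, and all paths have transit time at most $\Lambda$. With \eqref{eq:weights} this yields
\[u_0(L-\Theta)=\sum_{e=vw}\bar x_e\bigl(\ell_w(\Theta)-\ell_v(\Theta)\bigr)\le u_0\Lambda+\Phi(\Theta).\]
Let $B\coloneqq\lambda_t\Theta$. Jensen's inequality gives $\int_0^\Theta\log\ell_t'\le\Theta\log(L/\Theta)$. Integrating Lemma~\ref{lem:potential}, we get $\Phi(\Theta)\le u_0\bigl(B\log(L/B)+B-\Theta\bigr)$. Hence $L\le\Lambda+B(1+\log(L/B))$, that is,
\[L\,\psi(L/B)\le\Lambda.\]
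By \eqref{eq:lambdat} we have $B\le M/|y^\Lambda|$. So $L>C$ would imply $L/B>\psi^{-1}(\Lambda/C)$ and thus $L\,\psi(L/B)>\Lambda$. We conclude that $L\le C$.
\end{proof}

\section{Earliest Arrival Flows}\label{sec:eaf}

We now turn to lasting demands. Let $\kappa\coloneqq\sum_e\nu_e/\min_e\nu_e$.

\begin{theorem}\label{thm:eaf}
Consider any network. Let $\delta\in(0,1)$ and $K\ge2\kappa/\delta^2$, and set $p_e\coloneqq-\frac K{K+1}\tau_e$. Then, for every lasting demand, every tolled dynamic equilibrium satisfies
\[A(H)\ge(1-\delta)A^*(H)\qquad\text{for all }H\ge0.\]
If the network is acyclic and $\pi_v$ is the largest transit time of a $v$-$t$-path, the same holds for the non-negative tolls $p_{vw}\coloneqq\frac K{K+1}(\pi_v-\pi_w-\tau_{vw})$.
\end{theorem}

Passing from the first toll vector to the second adds the constant $\frac K{K+1}\pi_v$ to $\tilde c_v$ and leaves the active arcs unchanged. So it suffices to treat the first. We fix a lasting demand, an equilibrium and a time $H\ge0$.

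The \emph{perceived arrival time} from node $v$ at time $\xi$ is
\[a_v(\xi)\coloneqq(K+1)\tilde c_v(\xi)-K\xi.\]
It is the minimum, over all $v$-$t$-walks, of the arrival time plus $K$ times the total waiting time. Let $d_v$ be the least transit time of a $v$-$t$-path. Then $a_v(\xi)\ge\xi+d_v$, with equality for $\xi\le-d_v$. The function $a_v$ need not be monotone. We define
\[\chi_v\coloneqq\one_{\{a_v\le H\}}\qquad\text{and}\qquad\gamma_v\coloneqq1+\frac{a_v'}K=\frac{K+1}K\,\tilde c_v'\ \ge0,\]
with $\gamma_v\coloneqq1$ where the derivative does not exist. Each $\gamma_v$ is locally bounded, and $\gamma_t=1+1/K$ is constant. For an arc $e=vw$, let $a_e\coloneqq a_w\circ T_e$ and $\gamma_e\coloneqq\gamma_w\circ T_e$. We consider two sets of entrance times,
\[I_e\coloneqq\{a_e+Kq_e\le H\}\qquad\text{and}\qquad C_e\coloneqq\{a_e\le H<a_e+Kq_e\}.\]
Particles entering $e$ during $I_e$ are already below the level $H$. Those entering during $C_e$ cross this level on $e$. We have $q_e>0$ on $C_e$, and $\chi_w\circ T_e=\one_{I_e}+\one_{C_e}$.

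The inequality $\tilde c_v\le p_e+\tilde c_w\circ T_e$ is equivalent to $a_v\le a_e+Kq_e$, so $\chi_v\ge\one_{I_e}$. It is an equality when $e$ is active. Differentiating this equality and using \eqref{eq:slope}, we get
\begin{equation}\label{eq:used}
\chi_v=\one_{I_e},\qquad T_e'>0,\qquad\gamma_v=T_e'\,\gamma_e\qquad\text{almost everywhere on }\{f_e^+>0\}.
\end{equation}
Finally, let
\[\mu\coloneqq\sum_{v\ne t}\int u_v\chi_v,\qquad X_e\coloneqq\int_{C_e}f_e^+,\qquad Y_e\coloneqq\int_{C_e}f_e^+\gamma_e.\]
Lemma~\ref{lem:balance} with $\phi_v=\chi_v$ gives
\begin{equation}\label{eq:mass}
A(H)=\mu+\sum_eX_e.
\end{equation}
We will show that replacing $X_e$ by $Y_e$ gives an upper bound on $A^*(H)$, and that $\gamma_e$ is close to $1$ on average. Both steps rest on the following identity.

\begin{lemma}\label{lem:identity}
Every arc satisfies $\nu_e\int_{I_e}q_e'=Y_e-X_e$.
\end{lemma}

\begin{proof}
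The function $\min\{a_e+Kq_e,H\}-\min\{a_e,H\}$ is locally Lipschitz-continuous. It vanishes for $\xi\le0$, where $q_e=0$, and for $\xi\ge H$, where $a_e\ge H$. So its derivative, which equals $Kq_e'\one_{I_e}-a_e'\one_{C_e}$ almost everywhere, integrates to $0$. On $C_e$, the chain rule and \eqref{eq:slope} give $\nu_ea_e'=K(\gamma_e-1)\nu_eT_e'=K(\gamma_e-1)f_e^+$ almost everywhere.
\end{proof}

\begin{lemma}\label{lem:optbound}
We have $A^*(H)\le\mu+\sum_eY_e$.
\end{lemma}

\begin{proof}
We push each set $\{a_v\le H\}$ together into a half-line. That is, we let
\[\rho_v\coloneqq-N+\int_{-N}^\infty\chi_v,\]
which is finite and does not depend on $N$ once $N\ge d_v$. Clearly $\rho_t=H$.

The set $\{\xi\ge0\mid\chi_v(\xi)=1\}$ has measure at least $\rho_v$, and $u_v$ is non-decreasing. Hence $U_v(\rho_v)\le\int u_v\chi_v$.

For an arc $e=vw$ and large $N$, the function $T_e$ maps $[-N,\infty)$ onto $[-N+\tau_e,\infty)$. A change of variables and $\chi_v\ge\one_{I_e}$ give
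\[\rho_w-\tau_e-\rho_v=\int_{-N}^\infty\bigl((\chi_w\circ T_e)\,T_e'-\chi_v\bigr)\le\int_{C_e}T_e'+\int_{I_e}q_e'=\frac{Y_e}{\nu_e},\]
where the last step uses \eqref{eq:slope} and Lemma~\ref{lem:identity}. Since $Y_e\ge0$, the claim follows from Lemma~\ref{lem:cut}.
\end{proof}

By \eqref{eq:used}, the value of $\log\gamma$ at a particle's position drops by $\log T_e'$ on each arc it traverses. The next lemma sums this over all particles. We read $0\cdot\log0$ as $0$.

\begin{lemma}\label{lem:entropy}
All of the following integrals are finite, and
\[\sum_{v\ne t}\int u_v\chi_v\log\gamma_v+\sum_e\int_{C_e}f_e^+\log\gamma_e=A(H)\log\gamma_t+\sum_e\int_{I_e}f_e^+\log T_e'.\]
\end{lemma}

\begin{proof}
We first show that $\gamma_v>0$ almost everywhere on $I_e\cap\{f_e^+>0\}$ for every arc $e=vw$. Apply Lemma~\ref{lem:balance} to $\phi_v(\xi)\coloneqq\xi\,\chi_v(\xi)\one_{\{\gamma_v=0\}}(\xi)$. The left side is $0$ because $\gamma_t>0$, and the inflow terms are non-negative. By \eqref{eq:used},
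\[\phi_w\circ T_e-\phi_v\ge\tau_e\one_{I_e}\one_{\{\gamma_v=0\}}\qquad\text{almost everywhere on }\{f_e^+>0\}.\]
So all terms vanish, which proves the claim.

Next, let $L_n(z)\coloneqq\log\max\{z,1/n\}$ and apply Lemma~\ref{lem:balance} to $\phi_v\coloneqq\chi_vL_n(\gamma_v)$. This gives
\[\sum_{v\ne t}\int u_v\chi_vL_n(\gamma_v)+\sum_e\int_{C_e}f_e^+L_n(\gamma_e)=A(H)\log\gamma_t+\sum_{e=vw}\int_{I_e}f_e^+\bigl(L_n(\gamma_v)-L_n(\gamma_e)\bigr).\]
By \eqref{eq:used} and the first step, the integrands on the right tend to $f_e^+\log T_e'$ as $n\to\infty$. They are supported in $[0,H]$ and dominated by $f_e^+|\log T_e'|$, which is bounded by \eqref{eq:slope}. So the right side converges to the claimed finite value. The integrands on the left are bounded above and non-increasing in $n$. Monotone convergence completes the proof.
\end{proof}

As in \cite{GRV26}, we measure deviations from $1$ by the convex function $g(z)\coloneqq z-1-\log z$.

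\begin{lemma}\label{lem:dissipation}
We have $D\coloneqq\sum_e\int_{C_e}f_e^+g(\gamma_e)\le\frac\kappa KA^*(H)$.
\end{lemma}

\begin{proof}
Let $\eta(z)\coloneqq z\log z-z+1\ge0$. By \eqref{eq:slope} we have $f_e^+\log T_e'=\nu_e\eta(T_e')+\nu_eq_e'$ almost everywhere. Insert this into Lemma~\ref{lem:entropy}. By Lemma~\ref{lem:identity}, the terms $\nu_e\int_{I_e}q_e'$ cancel against the linear part $\sum_e(Y_e-X_e)$ of $D$. What remains is
\begin{equation}\label{eq:D}
D=\sum_{v\ne t}\int\Bigl(u_v\chi_v\log\gamma_v-\sum_{e\in\delta^+(v)}\nu_e\one_{I_e}\eta(T_e')\Bigr)-A(H)\log\gamma_t.
\end{equation}

Let $\hat u_v\coloneqq\min\{u_v,\sum_{e\in\delta^+(v)}\nu_e\}$. We claim that the integrand in \eqref{eq:D} is at most $\hat u_v\chi_v(\gamma_v-1)$ almost everywhere. This follows from $\eta\ge0$ and $\log z\le z-1$ if $\chi_v=0$, if $\gamma_v\le1$, or if $u_v=\hat u_v$. In the remaining case, let $E_v$ be the set of arcs in $\delta^+(v)$ with positive inflow rate. These arcs have $\one_{I_e}=1$ by \eqref{eq:used}, and $u_v\le\sum_{e\in E_v}\nu_eT_e'$ by \eqref{eq:cons} and \eqref{eq:slope}. The function $z\mapsto z\log\gamma_v-\eta(z)$ attains its maximum $\gamma_v-1$ at $z=\gamma_v$. Hence the integrand is at most
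\[\sum_{e\in E_v}\nu_e\bigl(T_e'\log\gamma_v-\eta(T_e')\bigr)\le\sum_{e\in E_v}\nu_e(\gamma_v-1)\le\hat u_v(\gamma_v-1).\]
As $\gamma_t>1$, we obtain $D\le\frac1K\sum_{v\ne t}\int\hat u_v\chi_va_v'$.

The function $\chi_va_v'$ is the derivative of $\min\{a_v,H\}$. So, for every $\theta\ge0$,
\[\int_\theta^\infty\chi_va_v'=[H-a_v(\theta)]^+\le[H-d_v-\theta]^+=\int_\theta^\infty\one_{(-\infty,H-d_v]}.\]
Since $\hat u_v$ is non-decreasing, its superlevel sets are half-lines. Integrating over the levels gives $\int\hat u_v\chi_va_v'\le\int_{-\infty}^{H-d_v}\hat u_v$.

Finally, send flow from each node $v$ at rate $\hat u_v/\kappa$ along a path of transit time $d_v$. The total rate on any arc is at most $\sum_e\nu_e/\kappa=\min_e\nu_e$, so this is a controlled flow. Therefore $\sum_{v\ne t}\int_{-\infty}^{H-d_v}\hat u_v\le\kappa A^*(H)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eaf}]
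The tangent of $g$ at $1/(1-\delta)$ gives $g(z)\ge\delta z+\log(1-\delta)$. Integrate this with $z=\gamma_e$ against $f_e^+$ over each $C_e$, and add $\mu$ times the case $z=1$. With \eqref{eq:mass} and Lemma~\ref{lem:optbound} we get
\[D\ge\delta\Bigl(\mu+\sum_eY_e\Bigr)+A(H)\log(1-\delta)\ge\delta A^*(H)+A(H)\log(1-\delta).\]
On the other hand, $D\le\frac{\delta^2}2A^*(H)$ by Lemma~\ref{lem:dissipation}. Hence
\[A(H)\log\frac1{1-\delta}\ge\Bigl(\delta-\frac{\delta^2}2\Bigr)A^*(H)\ge(1-\delta)A^*(H)\log\frac1{1-\delta}.\]
The last step holds because $(1-\delta)\log\frac1{1-\delta}=\delta-\sum_{n\ge2}\frac{\delta^n}{n(n-1)}$.
\end{proof}

For a single source with an unending constant inflow, $A^*$ is convex. Theorem~\ref{thm:eaf} then implies that the first $M$ units arrive by time $T^*/(1-\delta)$. This is consistent with Theorem~\ref{thm:lower}, since under tolls the first $M$ units to arrive need not be the first $M$ units to depart.

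Neither the error $\delta$ nor the subsidies can be removed from Theorem~\ref{thm:eaf}. Appendix~\ref{app:limits} shows this with two networks on four nodes.

\begin{proposition}\label{prop:limits}
The following holds even for a single source with an unending constant inflow.
\begin{itemize}
\item[(a)] There is an acyclic instance in which no constant tolls make all equilibria earliest arrival flows.
\item[(b)] There is an instance with a cycle in which, for all non-negative constant tolls, every equilibrium satisfies $A(H)\le\frac89A^*(H)$ at some time $H$ with $A^*(H)>0$.
\end{itemize}
\end{proposition}

\section{Conclusion}

In single-sink networks with a common value of time, constant tolls control the efficiency of all equilibria. For a finite demand at one source, the best makespan guarantee they can give is exactly $\e/(\e-1)$, and closing arcs alone gives $2.43$. For lasting demands, one vector of tolls, with subsidies if the network has cycles, brings all equilibria arbitrarily close to earliest arrival flows at every load.

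Several questions remain. The best guarantee achievable by closing arcs lies between $\e/(\e-1)$ and $2.43$, and we do not know its value. The tolls of Theorem~\ref{thm:makespan} depend on $M$; is there one toll vector that gives a constant factor for all $M$? It would also be interesting to treat finite demands at several sources, and users with different values of time.

\subsection*{AI declaration}
The proofs and the text of this paper were produced by an AI system.

\appendix

\section{Technical Lemmata}\label{app:technical}

\subsection{Proof of Lemma~\ref{lem:existence}}\label{app:existence}

We use a fixed point argument on arc inflows, similar to the one in \cite{GHKM23}. Let $R\coloneqq\sum_v\sup u_v+\sum_e\nu_e$, and let $\mathcal K$ be the set of measurable functions $f^+\colon\IR_{\ge0}\to[0,R]^E$. In the weak$^*$ topology of $L^\infty$, this set is convex, compact and metrizable. Any $f^+\in\mathcal K$ determines waiting times by
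\[\nu_eq_e(\xi)=\max_{0\le\zeta\le\xi}\int_\zeta^\xi(f_e^+-\nu_e).\]
It thereby determines outflow rates $f_e^-$ satisfying \eqref{eq:vickrey}, labels $\tilde c_v$, and continuous slacks $\sigma_e\coloneqq p_e+\tilde c_w\circ T_e-\tilde c_v\ge0$.

Along a convergent sequence in $\mathcal K$, the functions $F_e^+$ converge locally uniformly, and hence so do $q_e$, $T_e$ and $F_e^-$. In particular, the rates $f_e^-$ converge weak$^*$. The bound $q_e(\xi)\le R\xi/\nu_e$ holds on all of $\mathcal K$. So, on any bounded time interval, one finite set of walks determines the labels for all elements of $\mathcal K$. Thus the slacks also converge locally uniformly.

Let $\Gamma(f^+)$ be the set of all $h\in\mathcal K$ such that
\[\sum_{e\in\delta^+(v)}h_e=u_v+\sum_{e\in\delta^-(v)}f_e^-\quad\text{almost everywhere}\qquad\text{and}\qquad\int_0^Nh_e\sigma_e=0\]
for all $v\ne t$, all $e\in E$ and all $N>0$. This set is convex. It is non-empty, since we may send all flow at $v$ into the first active arc in a fixed order. By the previous paragraph, $\Gamma$ has a closed graph. A correspondence with these properties on a compact convex subset of a locally convex space has a fixed point \cite{Gli52}. Such a fixed point is a tolled dynamic equilibrium. \qed

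\subsection{The Spillback Model of \cite{SV19}}\label{app:spillback}

In \cite{SV19}, each arc has an outflow capacity $\nu_e$, an inflow capacity $\nu_e^+$ and a storage capacity larger than $\nu_e^+\tau_e$. The exit time functions are continuous and non-decreasing, and they satisfy \eqref{eq:fifo}. An arc with a queue, and in particular a full arc, discharges at a positive rate. This rate is below $\nu_e$ only if some arc $e'$ leaving its head takes in flow at its \emph{inflow bound}. The inflow bound is $\nu_{e'}^+$ if $e'$ is not full, and $\min\{\nu^+_{e'},f_{e'}^-\}$ if it is. In both cases $f^+_{e'}>0$.

Now assume that $\nu^+_{e'}>\nu_{e'}$. If $e'$ is full, it holds more than $\nu_{e'}\tau_{e'}$ units of flow, so an entering particle has to wait. If $e'$ is not full, then $f^+_{e'}>\nu_{e'}$. But \eqref{eq:fifo} gives $f^+_{e'}(\xi)=f^-_{e'}(\xi+\tau_{e'})\le\nu_{e'}$ at almost all times $\xi$ with $q_{e'}(\xi)=0$. So in both cases $q_{e'}>0$ up to a null set, and (S) holds.

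\subsection{Proof of Lemma~\ref{lem:untolled}}\label{app:untolled}

Since $\ell_w\le T_e(\ell_v)$, equation \eqref{eq:fifo} gives $F_e^-(\ell_w)\le x_e$. Integrating \eqref{eq:cons} up to $\ell_v(\theta)$ and summing over $v\ne t$ yields
\[\sum_{e=vw}\bigl(x_e-F_e^-(\ell_w)\bigr)=u_0\theta-A(\ell_t(\theta))\le0,\]
where we used $\ell_t=\tilde c_s$ and Corollary~\ref{cor:arrive}. Hence $x_e=F_e^+(\ell_v)=F_e^-(\ell_w)$ on every arc, and $x(\theta)$ is a static $s$-$t$-flow of value $u_0\theta$. As $\bar G^\Lambda$ is acyclic, $x(0)=0$ and thus $Q_e(0)=0$. Differentiating shows that $x'$ is a flow of value $u_0$ with $x_e'\le\nu_e\ell_w'$, and that $x_e'>0$ forces $\ell_v',\ell_w'>0$.

We have $Q_e=x_e-F_e^-(\ell_v+\tau_e)$. Where $Q_e>0$, this gives $Q_e'=x_e'-\nu_e\ell_v'$, and both claimed bounds follow using $x_e'\le\nu_e\ell_w'$.

Where $Q_e=0$, we have $Q_e'=0$ almost everywhere, and $\ell_w\le\ell_v+\tau_e$. If this inequality is strict, then $F_e^-$ is constant on $[\ell_w,\ell_v+\tau_e]$, so $x_e'=0$. On the set where it is tight, $\ell_w'=\ell_v'$ almost everywhere. In both cases the claimed bounds hold. \qed

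\section{Lower Bounds}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:makespanlower}

The network is of the type used for lower bounds on untolled equilibria in \cite{KS11,CCO22b}. Our task is to show that tolls do not help in it.

Let $k\ge1$ and $b_i\coloneqq\e^{i/k}$ for $0\le i\le k$. The nodes are $v_0,\dots,v_k=s$ and $t$, and the demand is $M=1$ with $u_0=b_k$. For $i\ge1$, the \emph{spine arc} $v_iv_{i-1}$ has capacity $b_{i-1}$ and transit time $1/k^2$. For $i\ge0$, the \emph{exit} $v_it$ has capacity $b_k$, so it never has a queue. Its transit time is chosen such that the $s$-$t$-path $P_i$ through it has transit time
\[L_i\coloneqq1+\frac2k-\frac1{b_i}.\]
All transit times are positive.

Send $b_0$ along $P_0$ and $b_i-b_{i-1}$ along $P_i$ for $i\ge1$. This static flow shows that
\[m(H)\ge b_k(H-L_k)+\sum_{i<k}b_i(L_{i+1}-L_i)=\e\,(H-L_k)+k(1-\e^{-1/k}).\]
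As $k(1-\e^{-1/k})\ge1-\frac1{2k}$, we get $T^*\le L_k+\frac1k=1-\frac1\e+\frac3k$. It therefore suffices to show that every equilibrium, for any tolls, has a makespan of at least $1$.

Let $\sigma_i$ be the transit time plus the toll of the exit at $v_i$. Let $\omega_i(\xi)\coloneqq p_e+\tilde c_{v_{i-1}}(T_e(\xi))-\xi$ be the cost of continuing on the spine arc $e=v_iv_{i-1}$. A missing or closed arc has cost $\infty$. Then $\tilde c_{v_i}(\xi)-\xi=\min\{\sigma_i,\omega_i(\xi)\}$.

\medskip\noindent\textbf{Claim.} \emph{Suppose that flow reaches $v_i$ at rate $b_i$ throughout an interval $J$. Then}
\begin{itemize}
\item[(i)] \emph{$\omega_i$ is strictly increasing on every subinterval of $J$ in which the exit at $v_i$ is unused, and}
\item[(ii)] \emph{$\min\{\sigma_i,\omega_i\}$ is non-decreasing on $J$.}
\end{itemize}

We use induction on $i$. If $v_i$ has no outgoing spine arc, then (i) is vacuous and (ii) is trivial. Otherwise, take a subinterval $J'$ as in (i). The spine arc $e$ has inflow rate $b_i>b_{i-1}$ on $J'$. So $q_e$ is strictly increasing there, and flow reaches $v_{i-1}$ at rate $b_{i-1}$ throughout $T_e(J')$. Up to a constant, $\omega_i$ equals $q_e+\min\{\sigma_{i-1},\omega_{i-1}\}\circ T_e$. Hence (i) follows from (ii) for $i-1$. The continuous function $\min\{\sigma_i,\omega_i\}$ never exceeds $\sigma_i$. On every interval where it is below $\sigma_i$, the exit is unused, so the function is increasing there by (i). This proves (ii) and the claim.

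\medskip
Let $j$ be the largest index whose exit carries a positive amount of flow. All flow follows the spine to $v_j$. It arrives there at rate $b_j$ during an interval $[\xi_1,\xi_2]$ with $\xi_1=(k-j)/k^2$ and $\xi_2=\xi_1+1/b_j$. Let $\xi_0$ be the right end of the essential support of the inflow into this exit. By continuity, $\omega_j(\xi_0)\ge\sigma_j$. If $\xi_0<\xi_2$, then (i) gives $\omega_j>\sigma_j$ on $(\xi_0,\xi_2)$, although the spine arc is used there. This contradicts the equilibrium condition. So $\xi_0=\xi_2$, and the makespan is at least $L_j+1/b_j>1$. \qed

\subsection{Proof of Proposition~\ref{prop:limits}}\label{app:limits}

\paragraph{Part (a).}
The nodes are $s,v,w,t$. The arcs $sv$, $vw$ and $wt$ have transit time $1$, and the arcs $sw$ and $vt$ have transit time $3$. All capacities are $1$, and flow enters at $s$ at rate $2$. Then $A^*(H)=[H-3]^+ +[H-5]^+$.

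Suppose that for some tolls all equilibria satisfy $A=A^*$, and fix one of them. No arc is closed, since each arc is needed to attain $A^*$ at some time. Let $c_0,c_1,c_2$ be the sums of transit times and tolls on the paths $svwt$, $svt$ and $swt$. The arcs $vw$ and $vt$ never have a queue, and $wt$ has none up to time $3$. So a particle starting at time $0$ meets no queue on any path. Since flow is delivered immediately after time $3$, the arc $sv$ is active at time $0$ and $vw$ is active at time $1$. Hence $c_0\le c_1$ and $c_0\le c_2$.

If $c_1>c_0$, then by continuity $vt$ is inactive up to time $2+\varepsilon$ for some $\varepsilon>0$. Until time $5+\varepsilon$, flow is then delivered only through $wt$. So $A(5+\varepsilon)\le2+\varepsilon<A^*(5+\varepsilon)$.

If $c_2>c_0$, then $sw$ is inactive during $[0,\varepsilon]$ for some $\varepsilon>0$. Lemma~\ref{lem:cut} with $(\rho_s,\rho_v,\rho_w,\rho_t)=(0,2+\varepsilon,3+\varepsilon,5+\varepsilon)$ again gives $A(5+\varepsilon)\le2+\varepsilon$.

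Therefore $c_0=c_1=c_2$. But then splitting the inflow evenly between $svt$ and $swt$ is an equilibrium without queues. It has $A(4)=0<A^*(4)$, a contradiction.

\paragraph{Part (b).}
Add an arc $wv$ with transit time $1$ and capacity $1$. Raise the capacities of $sw$ and $vt$ to $2$ and the inflow rate to $3$. Then $A^*(4)=1$. Sending flow at rate $1$ along each of $svt$, $swt$ and $swvt$ shows that $A^*(8)\ge9$. Consider non-negative tolls and an equilibrium with $A(4)>0$. It suffices to show that $A(8)\le8$.

Write $c_e\coloneqq\tau_e+p_e$. Since $A(4)>0$, the arcs $vw$ and $wt$ are open and $vw$ is active at some time. The arc $vt$ never has a queue, so going round the cycle and then taking $vt$ is worse than taking $vt$ at once. Hence $c_{vw}+c_{wt}\le c_{vt}$, and every $v$-$t$-walk costs at least $c_{vw}+c_{wt}$. If $wv$ is active at time $\xi$, comparing it with the arc $wt$ therefore gives
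\[q_{wt}(\xi)\ge c_{wv}+c_{vw}\ge2.\]
Flow reaches $w$ at rate at most $1$ before time $3$ and at rate at most $3$ afterwards. So $q_{wt}(\xi)\le2[\xi-3]^+$, and $wv$ is unused before time $4$. Lemma~\ref{lem:cut} with $(\rho_s,\rho_v,\rho_w,\rho_t)=(0,5,3,8)$ now gives $A(8)\le4+4$, where only $sv$ and $wt$ contribute positive terms. \qed

\end{document}
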